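\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cnj}[thm]{Conjecture}

\begin{document}

\title[The 100 Swiss Francs Problem for P\'olya Tables]{The 100 Swiss Francs Problem for P\'olya Tables of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The data of the 100 Swiss Francs problem are proportional to the law of two draws from a P\'olya urn. We take any number of draws from an urn with $n$ colours and maximize the likelihood over probability tables of multilinear rank at most $r$. For $r=2$ and $r=n-1$, and for every urn, the global maxima are exactly the block tables of the balanced partitions of the colours. For any other $r$ we prove the same when the colours have equal weights, provided that $n$ and the total weight exceed a constant depending only on $r$.
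\end{abstract}
\maketitle

\section{The problem and its statistical background}

The 100 Swiss Francs problem of Sturmfels \cite{PS,St} asks for the most likely probability matrix of rank at most two, given the $4\times4$ table with diagonal counts $4$ and all other counts $2$. The table records an alignment of two DNA sequences. Zhu, Jiang and Gao \cite{ZJG} proved that an optimum is obtained by splitting the four letters into two pairs and averaging the table over the resulting blocks. We study the corresponding question for $d$ sequences.

Fix weights $\alpha_1,\dots,\alpha_n>0$, and put $A=\sum_i\alpha_i$ and $\pi=\alpha/A$. For a vector $\theta$ and a set $B\subseteq[n]=\{1,\dots,n\}$ we write $\theta_B=\sum_{i\in B}\theta_i$. The \emph{P\'olya table} of order $d$ is
$$
U(x_1,\dots,x_d)=\frac{1}{(A)_d}\prod_{i=1}^n(\alpha_i)_{N_i},
$$
where $N_i$ counts the occurrences of $i$ among $x_1,\dots,x_d$ and $(a)_k=a(a+1)\cdots(a+k-1)$. This is the law of $d$ draws from a P\'olya urn. It is also called the Dirichlet-multinomial law, and it is a standard description of repeated words in a text \cite{MKE}. For $d=2$ and $\alpha_i=t/(s-t)$, with $s>t>0$, it is proportional to the matrix with $s$ on the diagonal and $t$ elsewhere. Sturmfels' table is the case $\alpha=(1,1,1,1)$.

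A table of order $d$ can be flattened to an $n\times n^{d-1}$ matrix in $d$ ways. Let $\mM_r$ be the set of probability tables for which all these matrices have rank at most $r$, that is, the tables of \emph{multilinear rank} at most $r$. Our problem is
\begin{center}
\begin{tabular}{ll}
Maximize: & $\mL(P)=\sum_x U(x)\ln P(x)$\\
Subject to: & $P\in\mM_r$.
\end{tabular}
\end{center}
The set $\mM_r$ contains the latent class model with $r$ classes. It also contains every admixture model with $r$ topics, in which the letters are drawn independently from a random convex combination of $r$ fixed distributions. Latent Dirichlet allocation \cite{BNJ} is an example.

A partition $\mB$ of $[n]$ into $r$ nonempty blocks defines the \emph{block table}
$$
P_\mB(x_1,\dots,x_d)=\frac{\pi_{x_1}\cdots\pi_{x_d}}{(A)_d}\prod_{B\in\mB}\frac{(\alpha_B)_{N_B}}{\pi_B^{N_B}}\ \in\ \mM_r .
$$
When the weights are equal, this is the average of $U$ over products of blocks. We call $\mB$ \emph{balanced} if $(\alpha_B)_{B\in\mB}$ is majorized by the corresponding vector of every partition into $r$ blocks. Equivalently, $\mB$ maximizes $\sum_Bf(\alpha_B)$ for all concave $f$ at once \cite{MOA}. Balanced partitions exist in the following cases.
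\begin{itemize}
\item For $r=2$, they are the partitions $\{S,S^c\}$ minimizing $|\alpha_S-\alpha_{S^c}|$.
\item For $r=n-1$, they merge two letters $i,j$ with $\alpha_i+\alpha_j$ minimal. Indeed $f(u)+f(v)-f(u+v)$ is nondecreasing in $u$ and $v$ for concave $f$.
\item For equal weights, they are the partitions whose block sizes differ by at most one.
\end{itemize}

\begin{thm}\label{main1}
Let $n\ge3$, $d\ge2$ and $r\in\{2,n-1\}$. For all positive weights $\alpha$, the global maxima of $\mL$ on $\mM_r$ are exactly the block tables of the balanced partitions into $r$ blocks. Moreover, each of the $2^{n-1}-1$ partitions into two blocks gives a strict local maximum on $\mM_2$.
\end{thm}

The ranks $1$ and $n$ are trivial, so this settles every rank and every order for the DNA alphabet. For the remaining ranks we need a heavy urn.

\begin{thm}\label{main2}
For each $r\ge2$ there is $\eta>0$, depending only on $r$, with the following property. Suppose that $A\ge1/\eta$, and that there is a balanced partition into $r$ blocks with $|\pi_B-1/r|\le\eta$ for every block $B$. Then, for every $d\ge2$, the global maxima of $\mL$ on $\mM_r$ are exactly the block tables of the balanced partitions into $r$ blocks.
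\end{thm}

For equal weights the second hypothesis holds if $r$ divides $n$ or if $n\ge1/\eta$. Thus Sturmfels' weights $\alpha_i=1$ are covered for all $d$ once $n$ is large in terms of $r$. The proof uses compactness and gives no explicit $\eta$.

For $d=3$ and $r=2$ the optimal tables lie in the two-class latent class model, so they are its maximum likelihood estimates too (Corollary \ref{lc}). For example, take $\alpha=(1,1,1,1)$. The count of a triple of nucleotides is then $6$, $2$ or $1$ according as it contains one, two or three different letters. There are three optimal tables. One has the entry $1/40$ on $\{\mathrm{A},\mathrm{C}\}^3\cup\{\mathrm{G},\mathrm{T}\}^3$ and $1/80$ elsewhere, and the others come from the other two pairings. For $d\ge4$ our theorems apply to multilinear rank and to admixture models, but they give only an upper bound for the latent class model.

The closest earlier work concerns matrices. Fienberg, Hersh, Rinaldo and Zhou \cite{FHRZ} studied the block form of the optimum and proposed to reach it by averaging. Hauenstein, Rodriguez and Sturmfels \cite{HRS} proved the $4\times4$ case for all $s>t$ by certified computation. For $d=r=2$ and equal weights, Theorem \ref{main1} yields \cite[Conjecture 12]{ZJG}, although our concern is $d\ge3$. Lavi \cite{La} maximized the diagonal product of a stochastic matrix of bounded rank, which corresponds to $d=2$ and equal weights tending to $0$. For tables of order three, Allman et al.\ \cite{Al} solved the two-class problem exactly in the format $2\times2\times2$. Mont\'ufar and Rauh \cite{MR} computed the mean divergence of a Dirichlet vector from a partition model, and conjectured that these models are optimal among exponential families. Letting the number of draws tend to infinity, we obtain an analogue for linear models (Corollary \ref{dir}).

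Section \ref{genprop} writes an upper bound for $\mL$ as a sum of gains, one for each ball added to the urn. Section \ref{ranktwo} shows that a model of rank two can be rounded to a partition that has at least the same gain \emph{at every state of the urn}, and likewise in rank $n-1$. This is what makes the number of sequences irrelevant. Sections \ref{dual} and \ref{higher} treat the other ranks, where we compare the gains on average. Section \ref{comments} gives the corollaries and a conjecture.

\section{Proof of the theorems}

\subsection{General properties}\label{genprop}

The urn starts at $\theta^0=\alpha$. At time $k$ its total weight is $\Lambda_k=A+k$. The next draw $X_{k+1}$ equals $x$ with probability $\theta^k_x/\Lambda_k$, and then $\theta^{k+1}=\theta^k+e_x$, where $e_x$ is a standard basis vector. The law of $(X_1,\dots,X_d)$ is $U$. For any positive vector $\theta$ we write
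$$
\Lambda=\sum_x\theta_x,\qquad \omega=\theta/\Lambda .
$$

A linear subspace $W\subseteq\R^n$ is \emph{admissible} if it contains a positive vector. For such a subspace put
$$
\Phi_W(\theta)=\max\Big\{\sum_y\theta_y\ln(\Lambda p_y):\ p\in W,\ p>0,\ \sum_yp_y=1\Big\}.
$$
By strict concavity there is a unique maximizer $p=p_W(\theta)$. It is characterized by the Lagrange condition
\begin{equation}\label{lagr}
\sum_y\frac{\omega_yw_y}{p_y}=\sum_yw_y\qquad\text{for all }w\in W.
\end{equation}
The best log-likelihood for predicting $X_{m+1}$ from the earlier draws, with predictions in $W$, is
$$
\phi_m(W)=\frac{\E\,\Phi_W(\theta^m)}{\Lambda_m}-\ln\Lambda_m .
$$
Gibbs' inequality gives
\begin{equation}\label{gibbs}
\phi_0(W)\le\sum_y\pi_y\ln\pi_y,\quad\text{with equality if and only if }\pi\in W.
\end{equation}

For a function $f$ of $\theta$, define
$$
\mD f(\theta)=\sum_x\theta_xf(\theta+e_x)-(\Lambda+1)f(\theta).
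$$
This operator annihilates linear functions. It sends $\theta_B\ln\theta_B$ to $G(\theta_B)$, where
\begin{equation}\label{G}
\begin{gathered}
G(\lambda)=\lambda(\lambda+1)\ln\Big(1+\frac1\lambda\Big)=\lambda+\frac12-\gamma(\lambda),\\
\gamma(\lambda)=\int_0^1\frac{u(1-u)}{\lambda+u}\,du .
\end{gathered}
\end{equation}
In particular $G''<0$. We call $g_W=\mD\Phi_W$ the \emph{gain} of $W$. By its definition,
$$
\E\Big[\frac{\Phi_W(\theta^{k+1})}{\Lambda_{k+1}}\ \Big|\ \theta^k\Big]
=\frac{\Phi_W(\theta^k)}{\Lambda_k}+\frac{g_W(\theta^k)}{\Lambda_k\Lambda_{k+1}} .
$$
Summing over $k$, we get
\begin{equation}\label{tele}
\phi_m(W)=\phi_0(W)+\sum_{k<m}\frac{\E\,g_W(\theta^k)-G(\Lambda_k)}{\Lambda_k\Lambda_{k+1}} .
\end{equation}

Products and quotients of vectors are taken entrywise. The \emph{partition model} $W_\mB$ is the span of the vectors $\pi\one_B$, $B\in\mB$. Its maximizer is $p_y=\omega_B\pi_y/\pi_B$ for $y\in B$. Hence $\Phi_{W_\mB}$ equals $\sum_B\theta_B\ln\theta_B$ plus a linear function, and
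\begin{equation}\label{gpart}
g_{W_\mB}(\theta)=\sum_{B\in\mB}G(\theta_B).
\end{equation}

\begin{lem}\label{bal}
Suppose that a balanced partition into $r\ge2$ blocks exists, and let $m\ge1$. Among the partitions into $r$ blocks, $\phi_m(W_\mB)$ is largest exactly for the balanced ones.
\end{lem}

\begin{proof}
If $f''<0$ on $(0,\Lambda+1)$, then the function $\frac u\Lambda f(u+1)+(1-\frac u\Lambda)f(u)$ has second derivative
$$
\frac2\Lambda\big(f'(u+1)-f'(u)\big)+\frac u\Lambda f''(u+1)+\Big(1-\frac u\Lambda\Big)f''(u)<0
$$
on $(0,\Lambda)$. Applying this $k$ times to $G$ shows that $\E\,G(\theta^k_B)$ is a strictly concave function of $\alpha_B\in(0,A)$. Now use (\ref{tele}), (\ref{gpart}) and Karamata's inequality \cite{MOA}. For a strictly concave function that inequality is strict unless the two vectors are permutations of each other.
\end{proof}

The next lemma passes from subspaces to tables. A \emph{$j$-fibre} of a table is a vector obtained by fixing all indices except the $j$th. A table with a zero entry has $\mL=-\infty$, so only positive tables matter. If $P\in\mM_r$ is positive, its $j$-fibres lie in an admissible subspace of dimension $r$.

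\begin{lem}\label{chain}
Let $\mF$ be a nonempty family of partitions into $r$ blocks such that, for each $m$, the number $\phi_m^*=\phi_m(W_\mB)$ is the same for all $\mB\in\mF$. Let $P$ be a positive probability table whose $j$-fibres lie in an $r$-dimensional space $W_j$, for $1\le j\le d$. Suppose that for $j\ge2$ we have $\phi_{j-1}(W_j)\le\phi^*_{j-1}$, with equality only if $W_j$ is the model of a partition in $\mF$. Then $\mL(P)\le\mL(P_\mB)$ for $\mB\in\mF$, with equality only if $P$ is the block table of a partition in $\mF$.
\end{lem}

\begin{proof}
The conditional law $P(\,\cdot\mid x_1,\dots,x_{j-1})$ of the $j$th index is a multiple of a sum of $j$-fibres, so it lies in $W_j$. Using (\ref{gibbs}) for $j=1$, we obtain
$$
\mL(P)=\sum_{j=1}^d\E\ln P(X_j\mid X_1,\dots,X_{j-1})\le\sum_{j=1}^d\phi_{j-1}(W_j)\le\sum_{j=1}^d\phi_{j-1}^* .
$$
The last sum is $\mL(P_\mB)$, because the conditional laws of $P_\mB$ are the maximizers $p_{W_\mB}(\theta^{j-1})$.

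Suppose that equality holds. Then the first marginal of $P$ is $\pi$. For each $j\ge2$ there is $\mB_j\in\mF$ such that
\begin{equation}\label{cond}
P(y\mid x_1,\dots,x_{j-1})=\frac{\pi_y}{\pi_B\Lambda_{j-1}}\Big(\alpha_B+\sum_{i<j}\one_B(x_i)\Big),\qquad y\in B\in\mB_j .
\end{equation}
Let $P_j$ be the marginal table of the first $j$ indices. Its $1$-fibres lie in $W_1$. Those of $P_2$ are proportional to the vectors $\alpha_B\pi+\pi\one_B$, $B\in\mB_2$. These sum to $(A+1)\pi$, so they span $W_{\mB_2}$. Hence $W_1=W_{\mB_2}$.

It follows that every $P_j/\pi_{x_1}$, and so every $P_j/P_{j-1}$ with $j\ge2$, is constant as $x_1$ varies within a block of $\mB_2$. By (\ref{cond}), each block of $\mB_j$ is a union of blocks of $\mB_2$. Both partitions have $r$ blocks. Therefore $\mB_j=\mB_2$ and $P=P_{\mB_2}$.
\end{proof}

\subsection{Solution for ranks $2$ and $n-1$}\label{ranktwo}

For a vector $b\in\R^n$ with entries of both signs, let
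$$
\Psi_b(\theta)=\max_a\sum_y\theta_y\ln(1+ab_y),\qquad h_b=\mD\Psi_b .
$$
Here $a$ ranges over the bounded interval on which all $1+ab_y$ are positive. The maximum is interior and nondegenerate, so $h_b(\theta)$ is smooth in $b$.

If $c>0$ and $a_0$ lies in this interval, the substitution
\begin{equation}\label{mob}
b_y\longmapsto\frac{c\,b_y}{1+a_0b_y}
\end{equation}
changes $\Psi_b$ by a linear function of $\theta$, so it leaves $h_b$ unchanged. It also preserves the signs of the entries, their order and their ties. For a given $\theta$, taking $a_0$ to be the maximizer makes $b$ \emph{centred}, by which we mean $\sum_y\theta_yb_y=0$.

Suppose that $b$ has one positive value, taken on $S$, and one negative value, taken on $T$. By (\ref{mob}) we may take these values to be $\pm1$. Then $\Psi_b$ equals $\theta_S\ln\theta_S+\theta_T\ln\theta_T-\theta_{S\cup T}\ln\theta_{S\cup T}$ plus a linear function. Hence
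\begin{equation}\label{K}
h_b(\theta)=K(\theta_S,\theta_T),\qquad K(u,v)=G(u)+G(v)-G(u+v).
\end{equation}
Since $G''<0$, the function $K$ is strictly increasing in each variable.

The following lemma extends \cite[Lemma 10]{ZJG} to all sizes and weights. Its proof rests on concavity and needs no symmetry of the optimum.

\begin{lem}\label{two}
Fix $\theta>0$ and a centred vector $b\ne0$. Suppose that, for every nonzero value of $b$, the derivative of $h_b(\theta)$ vanishes when the entries having that value are moved together. Then $b$ has exactly two nonzero values.
\end{lem}

\begin{proof}
Let $a_x$ be the maximizer for $\Psi_b(\theta+e_x)$. Then $1+a_xb_y>0$ for all $x,y$, and
\begin{equation}\label{crit1}
\sum_y\frac{\theta_yb_y}{1+a_xb_y}+\frac{b_x}{1+a_xb_x}=0 .
\end{equation}
The left side decreases strictly in $a_x$, and its last term increases strictly in $b_x$. So $a_x$ is a strictly increasing function of $b_x$. As $b$ is centred, $a_x=0$ when $b_x=0$. Thus $\rho_x=a_x/b_x$ is positive on $I=\{x:b_x\ne0\}$.

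The maximizer for $\Psi_b(\theta)$ is $0$, so the gradient of $\Psi_b(\theta)$ in $b$ vanishes. Consequently $\partial h_b(\theta)/\partial b_y$ is $\theta_y$ times the left side of
\begin{equation}\label{crit2}
\sum_x\frac{\theta_xa_x}{1+a_xb_y}+\frac{a_y}{1+a_yb_y}=0 .
\end{equation}
This left side depends on $y$ only through $b_y$. The hypothesis therefore gives (\ref{crit2}) for all $y\in I$.

We next check that $a$ is centred. For $x,y\in I$ put
$$
Q_{xy}=\frac{\theta_x(\theta_y+\one_{x=y})}{1+a_xb_y}.
$$
By (\ref{crit1}), $\sum_yQ_{xy}b_y=0$, so $\sum_yQ_{xy}=\sum_yQ_{xy}(1+a_xb_y)=\theta_x(\theta_I+1)$. By (\ref{crit2}), $\sum_xa_xQ_{xy}=0$. Summing the latter over $y\in I$ gives $\sum_x\theta_xa_x=0$.

Subtract $\sum_y\theta_yb_y=0$ from (\ref{crit1}) and $\sum_x\theta_xa_x=0$ from (\ref{crit2}). After rearranging, we find for $x\in I$ that
$$
\rho_x=\Big(\sum_{y\in I}\frac{\theta_yb_y^2}{1+a_xb_y}\Big)^{-1}-a_x^2,\qquad
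\frac1{\rho_x}=\Big(\sum_{y\in I}\frac{\theta_ya_y^2}{1+a_yb_x}\Big)^{-1}-b_x^2 .
$$
A weighted harmonic mean of positive affine functions is concave. So the points $(a_x,\rho_x)$ lie on the graph of a strictly concave function, and so do the points $(b_x,1/\rho_x)$.

Suppose that there are three nonzero values, say $b_1<b_2<b_3$. Then $a_1<a_2<a_3$. Let $u+va$ be the line through $(a_1,\rho_1)$ and $(a_3,\rho_3)$. Its intercept is
$$
u=\frac{\rho_1a_3-\rho_3a_1}{a_3-a_1}=\frac{\rho_1\rho_3(b_3-b_1)}{a_3-a_1}>0,
$$
and the first concavity gives $\rho_2>u+va_2$. Dividing the three relations by $u\rho_i$, we get
$$
\frac1{\rho_i}=\frac{1-vb_i}{u}\quad(i=1,3),\qquad\frac1{\rho_2}<\frac{1-vb_2}{u}.
$$
This contradicts the second concavity.
\end{proof}

\begin{lem}\label{round}
Let $b$ have entries of both signs. Let $S$ and $T$ be the sets where $b$ is positive and negative, and let $S'$ and $T'$ be the sets where it is largest and smallest. For every $\theta>0$,
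$$
K(\theta_{S'},\theta_{T'})\le h_b(\theta)\le K(\theta_S,\theta_T).
$$
Both inequalities are strict if $b$ has more than two nonzero values.
\end{lem}

\begin{proof}
By (\ref{mob}) we may assume that $b$ is a centred unit vector. Maximize $h_z(\theta)$ over the compact set of centred unit vectors $z$ that are nonnegative on $S$, nonpositive on $T$ and zero elsewhere. If one nonzero value of a maximizer is moved slightly, (\ref{mob}) brings the new vector back into this set without changing $h$. So every maximizer satisfies the hypothesis of Lemma \ref{two} and has two nonzero values. By (\ref{K}) and the monotonicity of $K$, the maximum is at most $K(\theta_S,\theta_T)$. If $b$ has more than two nonzero values, it is not a maximizer, and the inequality is strict.

For the lower bound, minimize over the centred unit vectors that attain their maximum at every point of $S'$ and their minimum at every point of $T'$. The same argument shows that every minimizer has two nonzero values. It takes them on sets containing $S'$ and $T'$, and we conclude as before.
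\end{proof}

The four sets in Lemma \ref{round} do not depend on $\theta$. We can therefore use the same partition in every term of (\ref{tele}).

\begin{proof}[Proof of Theorem \ref{main1}]
Let $W$ be admissible of dimension two. Choose a positive probability vector $q\in W$ and a nonzero $v\in W$ with $\sum_yv_y=0$. Put $b=v/q$, $S=\{y:v_y>0\}$ and $\mB=\{S,S^c\}$. Then
$$
\Phi_W(\theta)=\Lambda\ln\Lambda+\sum_y\theta_y\ln q_y+\Psi_b(\theta).
$$
By Lemma \ref{round},
$$
g_W(\theta)=G(\Lambda)+h_b(\theta)\le G(\Lambda)+K(\theta_S,\theta_{S^c})=g_{W_\mB}(\theta).
$$
Equality forces $b$ to be constant on $S$ and on $S^c$, so that $W$ is spanned by $q\one_S$ and $q\one_{S^c}$. If also $\pi\in W$, then $W=W_\mB$. Now (\ref{gibbs}) and (\ref{tele}) give, for all $m\ge1$,
\begin{equation}\label{rounding}
\phi_m(W)\le\phi_m(W_\mB),\quad\text{with equality only if }W=W_\mB .
\end{equation}

Next let $W=\{w:\sum_yb_yw_y=0\}$ be an admissible hyperplane, so that $b$ has entries of both signs. If $a$ is the maximizer for $\Psi_b(\theta)$, then $p_y=\omega_y/(1+ab_y)$ lies in $W$, has sum one and satisfies (\ref{lagr}). This is the usual duality of empirical likelihood \cite{Ow}. It gives $\Phi_W(\theta)=\sum_y\theta_y\ln\theta_y-\Psi_b(\theta)$. Choose $i,j$ with $b_i$ largest and $b_j$ smallest, and let $\mB$ consist of $\{i,j\}$ and singletons. By Lemma \ref{round},
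$$
g_W(\theta)=\sum_yG(\theta_y)-h_b(\theta)\le\sum_yG(\theta_y)-K(\theta_i,\theta_j)=g_{W_\mB}(\theta).
$$
Equality forces $b$ to vanish outside $\{i,j\}$. If also $\pi\in W$, then $W=W_\mB$. So (\ref{rounding}) holds here too.

In both cases the statement on global maxima follows from (\ref{rounding}) and Lemmas \ref{bal} and \ref{chain}, with $\mF$ the family of balanced partitions.

Finally, let $\mB=\{S,S^c\}$ be arbitrary. The $j$-fibres of $P_\mB$ span $W_\mB$: we saw this for $j=1$ in the proof of Lemma \ref{chain}, and $P_\mB$ is symmetric. If $P\in\mM_2$ is close to $P_\mB$, its $j$-fibres therefore span a plane close to $W_\mB$. This plane contains a vector $v$ of sum zero close to $\pi\one_S/\pi_S-\pi\one_{S^c}/\pi_{S^c}$. Hence it satisfies (\ref{rounding}) with the same $\mB$. Lemma \ref{chain}, with $\mF=\{\mB\}$, shows that $P_\mB$ is a strict local maximum.
\end{proof}

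\subsection{A bound on the gain in any rank}\label{dual}

For an admissible $W$ of dimension $r$, define its \emph{defect} by
$$
\delta_W(\theta)=\Lambda+\frac r2-g_W(\theta).
$$
By (\ref{G}) and (\ref{gpart}), the defect of $W_\mB$ is $\delta_\mB(\theta)=\sum_B\gamma(\theta_B)$. The function $\gamma$ is convex and decreasing, and
\begin{equation}\label{gam}
\frac1{6(\lambda+1)}\le\gamma(\lambda)\le\frac1{6\lambda},\qquad
\frac1{6(\lambda+1)^2}\le-\gamma'(\lambda)\le\frac1{6\lambda^2}.
\end{equation}
The weights in the next lemma are a regularized form of the change of density of Lewis \cite{Le}.

\begin{lem}\label{cert}
Let $W$ be admissible of dimension $r$, let $\theta>0$ have $\Lambda\ge1$, and put $p=p_W(\theta)$. There are numbers $\ell_x,s_x\in(0,1]$ and vectors $F_x\in\R^r$ such that
$$
W=\big\{(p_x\langle F_x,v\rangle)_x:\ v\in\R^r\big\},\qquad\sum_x\omega_xs_xF_xF_x^{T}=\mathrm{Id},
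$$
$$
\ell_x=\omega_xs_x\|F_x\|^2,\qquad s_x=\frac{\theta_x}{\theta_x+\ell_x}.
$$
They satisfy $\sum_x\ell_x=r$, $\ell_x\ge\omega_x/2$ and
\begin{equation}\label{defect}
\delta_W(\theta)\ge\sum_x\ell_x\,\gamma(\theta_x/\ell_x)+\frac{\sigma}{6\Lambda},
\end{equation}
where $\Pi_{xy}=\sqrt{\omega_xs_x\omega_ys_y}\,\langle F_x,F_y\rangle$ and
$$
\sigma=\sum_{x,y}\Pi_{xy}^2\Big((s_x-s_y)^2+\|s_x^2F_x-s_y^2F_y\|^2\Big).
$$
\end{lem}

\begin{proof}
For $\ell\in[0,1]^n$ put $s=\theta/(\theta+\ell)$, and let $\Pi$ be the orthogonal projection onto $\{\sqrt{\omega s}\,w/p:w\in W\}$. The map sending $\ell$ to the diagonal of $\Pi$ is continuous, so it has a fixed point by Brouwer's theorem. At a fixed point, take an $n\times r$ matrix whose columns are an orthonormal basis of the range of $\Pi$, and write its rows as $\sqrt{\omega_xs_x}\,F_x^T$. This gives the four identities, together with $\sum_x\ell_x=r$ and $\sum_y\Pi_{xy}^2=\ell_x$.

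Since $p\in W$, some $v$ has $\langle F_x,v\rangle=1$ for all $x$. Then $\|v\|^2=\sum_x\omega_xs_x\le1$, so $\|F_x\|\ge1$. Thus $\ell_x\ge\omega_x/2$ if $s_x\ge1/2$. If $s_x<1/2$, then $\ell_x>\theta_x\ge\omega_x$.

Put $R_{xy}=s_xs_y\langle F_x,F_y\rangle/\Lambda$ and $\tau_x=1-s_x$. The identities give
\begin{equation}\label{R}
R_{xx}=\tau_x,\qquad\theta_x\theta_yR_{xy}^2=s_xs_y\Pi_{xy}^2,\qquad\sum_y\theta_yR_{xy}\frac{w_y}{p_y}=s_x\frac{w_x}{p_x}
\end{equation}
for $w\in W$. In particular $|R_{xy}|\le\sqrt{\tau_x\tau_y}<1$.

Fix $x$, and put $\theta'=\theta+e_x$ and $p'=p_W(\theta')$. By (\ref{lagr}) and (\ref{R}) with $w=p'$,
$$
\sum_y\theta'_y(1-R_{xy})\frac{p'_y}{p_y}=\Lambda .
$$
The inequality $\ln u\le u-1$ now gives
$$
\sum_y\theta'_y\ln\frac{(1-R_{xy})(\Lambda+1)p'_y}{\Lambda p_y}\le0 .
$$
In other words, $\Phi_W(\theta')-\Phi_W(\theta)-\ln(\Lambda p_x)\le-\sum_y\theta'_y\ln(1-R_{xy})$. Multiply by $\theta_x$, sum over $x$ and expand the logarithm:
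\begin{equation}\label{series}
g_W(\theta)\le-\sum_x\theta_x\ln s_x+\sum_{k\ge1}\frac1k\sum_{x,y}\theta_x\theta_yR_{xy}^k .
\end{equation}

We claim that
\begin{equation}\label{power}
\sum_{x,y}\theta_x\theta_yR_{xy}^k\le\sum_x\ell_xs_x^2\tau_x^{k-2}=\sum_x\frac{\theta_x^2}{\ell_x}\tau_x^k .
\end{equation}
For $k=1$ both sides equal $\sum_x\theta_xs_x$, by (\ref{R}) with $w=p$. For $k\ge2$,
$$
\theta_x\theta_yR_{xy}^k=\Pi_{xy}^2s_xs_yR_{xy}^{k-2}\le\tfrac12\Pi_{xy}^2\big(s_x^2\tau_x^{k-2}+s_y^2\tau_y^{k-2}\big),
$$
and summing proves (\ref{power}). For $k=2$ and $k=3$ the two sides of (\ref{power}) differ by exactly
$$
\frac12\sum_{x,y}\Pi_{xy}^2(s_x-s_y)^2\quad\text{and}\quad\frac1{2\Lambda}\sum_{x,y}\Pi_{xy}^2\|s_x^2F_x-s_y^2F_y\|^2 .
$$
Substituting in (\ref{series}) and using $\Lambda\ge1$, we obtain
$$
g_W(\theta)+\frac\sigma{6\Lambda}\le\sum_x\Big(\theta_x+\frac{\theta_x^2}{\ell_x}\Big)\ln\Big(1+\frac{\ell_x}{\theta_x}\Big)=\sum_x\ell_x\,G(\theta_x/\ell_x).
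$$
By (\ref{G}), this is (\ref{defect}).
\end{proof}

Jensen's inequality applied to (\ref{defect}) gives
\begin{equation}\label{jensen}
\delta_W(\theta)\ge r\gamma(\Lambda/r)+\frac{\sigma}{6\Lambda}.
\end{equation}
This does not yet prove Theorem \ref{main2}. The block weights $\theta^k_B$ fluctuate, so for $k\ge1$ even a partition into blocks of equal weight has mean defect larger than $r\gamma(\Lambda_k/r)$. We must show that a competitor cannot avoid this loss without paying more through $\sigma$. We need the following estimates, which are uniform in time.

\begin{lem}\label{mom}
Fix $k\ge0$ and let $\omega=\theta^k/\Lambda_k$. For $x\ne y$ and $\alpha_B>1$,
$$
\E\,\omega_x=\pi_x,\qquad\E\,\omega_x\omega_y\ge\frac{A}{A+1}\pi_x\pi_y,\qquad\E\,\omega_B^{-1}\le\frac{A-1}{\alpha_B-1}.
$$
Let $\E_x$ and $\E_{xy}$ be the expectations for the probability laws with densities proportional to $\omega_x$ and $\omega_x\omega_y$. If $\E_*$ is one of them, then as $A\to\infty$,
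$$
\E_*\Big(\sum_z(\omega_z-\pi_z)u_z\Big)^2=O(1/A),\qquad\E_*\,\omega_B^{-10}=O(1).
$$
For fixed $r$ these bounds are uniform in $n,\pi,k,x,y$, in $u\in[0,1]^n$, and in $B$ with $\pi_B\ge1/(2r)$.
\end{lem}

\begin{proof}
The draws are exchangeable, and $\theta^k/\Lambda_k$ is a martingale converging almost surely to a Dirichlet vector $Y$ with parameter $\alpha$ \cite{BM}. By Jensen's inequality, the mean of a convex function of $\omega$ is at most its mean at $Y$. The Dirichlet law has
$$
\mathrm{Var}\Big(\sum_zY_zu_z\Big)\le\frac1{A+1},\qquad\E\,Y_B^{-j}=\prod_{i=1}^j\frac{A-i}{\alpha_B-i}\quad(\alpha_B>j).
$$
This gives the bound on $\E\,\omega_B^{-1}$, and the last two bounds with $\E$ in place of $\E_*$.

Given $\theta^k$, the next draw is $x$ with probability $\omega_x$, and the next two are $x,y$ with probability $\omega_x\omega_y\Lambda_k/\Lambda_{k+1}$. By exchangeability these have means $\pi_x$ and $\pi_x\pi_yA/(A+1)$. It also follows that $\E_*$ is obtained by conditioning on one or two later draws. So under $\E_*$ the first $k$ draws come from the urn started at $\alpha+e_x$ or $\alpha+e_x+e_y$. The extra balls change $\pi$ and $\omega$ by $O(1/A)$ in total variation. For large $A$ they change $\omega_B$ by a factor of at most two. Hence the bounds carry over.
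\end{proof}

\subsection{Solution for heavy urns}\label{higher}

\begin{lem}\label{rigid}
For each $r\ge2$ there is $\eta>0$ with the following property. Let $A\ge1/\eta$, and let $\mB^*$ be a balanced partition into $r$ blocks with $|\pi_B-1/r|\le\eta$ for all $B\in\mB^*$. Suppose that $\dim W=r$, $\pi\in W$, and $\phi_m(W)\ge\phi_m(W_{\mB^*})$ for some $m\ge1$. Then $W$ is a partition model.
\end{lem}

\begin{proof}
Otherwise there is a sequence of counterexamples $(n,\alpha,\mB^*,m,W)$ with $\eta\to0$. All limits refer to this sequence, and we discard finitely many terms whenever necessary. The letters $c,C$ denote positive constants depending only on $r$. For $v\in\R^r$ put $[v]=\min(1,\|v\|)$; this satisfies the triangle inequality. We shall construct a partition $\mB$ with $\phi_m(W_\mB)>\phi_m(W)$, contradicting Lemma \ref{bal}.

\smallskip\noindent
\emph{Step 1: $W$ is close to a partition model.}
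Put
$$
H(\theta)=\Lambda\big(\delta_W(\theta)-r\gamma(\Lambda/r)\big),
$$
so that $H(\theta)\ge\sigma/6\ge0$ by (\ref{jensen}). By (\ref{gam}) and Lemma \ref{mom}, for every $k$,
$$
\Lambda_k\big(\E\,\delta_{\mB^*}(\theta^k)-r\gamma(\Lambda_k/r)\big)\le\zeta:=\frac16\sum_{B\in\mB^*}\frac{A-1}{\alpha_B-1}-\frac{r^2A}{6(A+r)},
$$
and $0<\zeta\to0$. The hypothesis and (\ref{tele}) imply that the average of $\E\,H(\theta^k)$ over $k<m$, with weights $1/(\Lambda_k^2\Lambda_{k+1})$, is at most $\zeta$. The indices $k\le\sqrt\zeta A$ carry at least a fraction $c\sqrt\zeta$ of the total weight. Indeed, either they are all the indices, or they have weight at least $c\sqrt\zeta/A^2$ out of at most $C/A^2$. So there is a state $\theta$, reached after at most $\sqrt\zeta A$ draws, with $H(\theta)\le C\sqrt\zeta$.

Apply Lemma \ref{cert} at this state. We have $\sigma\to0$. Put
$$
z_x=\frac{\Lambda\ell_x}{\theta_x+\ell_x}=\Lambda(1-s_x)=s_x^2\|F_x\|^2 .
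$$
By (\ref{gam}) and (\ref{defect}), $\sum_x\ell_xz_x\le6\Lambda\delta_W(\theta)\le r^2+o(1)$. Also $\sum_x\ell_x/z_x=1+r/\Lambda$. Therefore $\sum_x\ell_x(z_x-r)^2/z_x\to0$. So there is a set $T$ of letters with $\ell_{T^c}\to0$ on which $s_x\to1$ and $\|F_x\|^2\to r$ uniformly. As $\omega\le2\ell$, we also have $\omega_{T^c}\to0$.

Along a subsequence, the law of $F_x$ under $\omega$ converges to a probability measure $\nu$ on the sphere of radius $\sqrt r$. Restricting the sums in Lemma \ref{cert} to $T$, we find
$$
\int FF^T\,d\nu=\mathrm{Id},\qquad\iint\langle F,F'\rangle^2\|F-F'\|^2\,d\nu\,d\nu=0 .
$$
Distinct points in the support of $\nu$ are thus orthogonal. After a rotation, $\nu$ is uniform on $\sqrt r\,e_1,\dots,\sqrt r\,e_r$.

Our state has $\pi\le(1+\sqrt\zeta)\omega$, so $\|\pi-\omega\|_1\to0$. By (\ref{lagr}) with $w=\pi$ we get $\sum_x\pi_x^2/p_x\le1+\sqrt\zeta$, so $\|\pi-p\|_1\to0$ as well. Put $f_x=p_xF_x/(\sqrt r\,\pi_x)$. Then
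\begin{equation}\label{Wf}
W=\big\{(\pi_x\langle f_x,v\rangle)_x:\ v\in\R^r\big\},
\end{equation}
and the law of $f_x$ under $\pi$ tends to the uniform law on $e_1,\dots,e_r$. Assign each letter $x$ to a vector $e_i$ nearest to $f_x$. This defines a partition $\mB=\{B_1,\dots,B_r\}$ with $\pi_{B_i}\to1/r$ and
$$
V:=\sum_i\sum_{x,y\in B_i}\pi_x\pi_y[f_x-f_y]^2\to0 .
$$

Choose $y_i\in B_i$ with $\sum_{x\in B_i}\pi_x[f_x-f_{y_i}]^2\le V/\pi_{B_i}$. Then $f_{y_i}\to e_i$. Applying to all $f_x$ a linear map that tends to the identity, we may assume $f_{y_i}=e_i$. This preserves (\ref{Wf}) and changes all distances by factors $1+o(1)$. With the new vectors, and with $V$ recomputed, put
$$
t_x=[f_x-e_i]\quad(x\in B_i),\qquad\varepsilon^2=\sum_x\pi_xt_x^2 .
$$
Since $W\ne W_\mB$, we have
\begin{equation}\label{eps}
0<\varepsilon^2\le CV,\qquad\varepsilon\to0,\qquad\|f_x-e_i\|\ge\tfrac12\quad\text{for }x\notin B_i .
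\end{equation}
The coordinates of each $f_x$ sum to one, because $\pi\in W$ and $f_{y_i}=e_i$.

\smallskip\noindent
\emph{Step 2: the first term of (\ref{defect}).}
From now on $\theta$ is an arbitrary state of the urn, and $p,\ell,s,F,\Pi,\sigma$ refer to this state. Put
$$
\mu=\min_{B\in\mB}\omega_B,\qquad\varepsilon_\theta^2=\sum_x\omega_xt_x^2,\qquad\beta(\lambda)=\gamma(\lambda)-\lambda\gamma'(\lambda),
$$
$$
Z=\max_{B,B'\in\mB}\Big(\Lambda|\beta(\theta_B)-\beta(\theta_{B'})|+\Lambda^2|\gamma'(\theta_B)-\gamma'(\theta_{B'})|\Big).
$$
Note that $\Lambda\mu\ge\min_B\alpha_B\to\infty$. We claim that
\begin{equation}\label{error}
\Lambda\Big(\sum_x\ell_x\gamma(\theta_x/\ell_x)-\delta_\mB(\theta)\Big)\ge-C\varepsilon_\theta^2\,\mu^{-3}Z .
\end{equation}

Fix a constant $0<c_0\le1/(32r^{3/2})$; one more smallness condition on it appears in Step 3. Call a letter $x$ \emph{regular} if $t_x\le c_0\mu$. Let $B^\circ$ be the set of regular letters in $B$, and let $N$ be the set of all letters that are not regular. Then
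\begin{equation}\label{markov}
\omega_N\le\varepsilon_\theta^2/(c_0\mu)^2 .
\end{equation}

By convexity, $\ell_x\gamma(\theta_x/\ell_x)\ge\ell_x\beta(\lambda)+\theta_x\gamma'(\lambda)$ for every $\lambda>0$. Use $\lambda=\theta_B$ on $B^\circ$ and $\lambda=\Lambda\mu$ on $N$. Since $\ell_N=\sum_B(1-\ell_{B^\circ})$, we obtain
\begin{align*}
\sum_x\ell_x\gamma(\theta_x/\ell_x)\ge\delta_\mB(\theta)&-\sum_B(\ell_{B^\circ}-1)\big(\beta(\Lambda\mu)-\beta(\theta_B)\big)\\
&-\sum_B\theta_{B\cap N}\big(\gamma'(\theta_B)-\gamma'(\Lambda\mu)\big).
\end{align*}
The function $\beta$ is decreasing. In view of (\ref{markov}), the claim will follow from
\begin{equation}\label{lev}
\ell_{B^\circ}\le1+C\varepsilon_\theta^2\,\mu^{-3}.
\end{equation}
If $\omega_N>\mu/4$, this follows from (\ref{markov}) and $\ell_{B^\circ}\le r$. So suppose that $\omega_N\le\mu/4$, whence $\omega_{B^\circ}\ge3\mu/4$ for all $B$.

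Write $p_x=\pi_x\langle f_x,a\rangle$ with $a\in\R^r$, and choose $j$ with $|a_j|\ge\|a\|/\sqrt r$. The letters of $B_j$ with $t_x\le1/(2\sqrt r)$ have $\pi$-mass at least $1/(2r)$, and they satisfy $p_x/\pi_x\ge\|a\|/(2\sqrt r)$. Since $p$ has sum one, $\|a\|\le4r^{3/2}$. Hence $|p_x/\pi_x-a_i|\le\mu/8$ on $B_i^\circ$ for every $i$. The identity $\sum_x\omega_x\pi_x/p_x=1$ then gives $a_i+\mu/8\ge3\mu/4$. Thus
\begin{equation}\label{pbound}
\mu/2\le p_x/\pi_x\le4r^{3/2}+1\qquad\text{for regular }x .
\end{equation}

Comparing (\ref{Wf}) with Lemma \ref{cert}, we have $F_x=(\pi_x/p_x)Jf_x$ for an invertible matrix $J$. Since $\sum_x\omega_x(1-s_x)=\sum_x\ell_xs_x/\Lambda\le r/\Lambda\le\mu/4$, each $B^\circ$ has $\sum_{x\in B^\circ}\omega_xs_x\ge\mu/2$. For every unit vector $v$ there is an $i$ such that $|\langle f_x,v\rangle|\ge1/(2\sqrt r)$ on $B_i^\circ$. Together with (\ref{pbound}), these facts give
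$$
\mathrm{Id}=\sum_x\omega_xs_xF_xF_x^T\succeq c\mu\,JJ^T .
$$
So $\|J\|^2\le C/\mu$, with $C$ independent of $c_0$.

For $x\in B_i^\circ$, split $F_x$ into its components along and orthogonal to $Je_i$. The components along $Je_i$ contribute at most $1$ to $\ell_{B_i^\circ}=\sum_{x\in B_i^\circ}\omega_xs_x\|F_x\|^2$. The orthogonal component has norm at most $(2/\mu)\|J\|t_x$. This proves (\ref{lev}), and so (\ref{error}).

\smallskip\noindent
\emph{Step 3: the second term of (\ref{defect}).}
Let $\mG$ be the set of states with $\mu\ge1/(2r)$ and $\varepsilon_\theta\le c_1$, where $c_1$ is a small constant chosen after $c_0$. Put
$$
V_\theta=\sum_{B\in\mB}\sum_{x,y\in B}\omega_x\omega_y[f_x-f_y]^2\le1 .
$$
We claim that every state satisfies
\begin{equation}\label{point}
\Lambda\big(\delta_W(\theta)-\delta_\mB(\theta)\big)\ge cV_\theta\one_\mG-C\varepsilon_\theta^2\,\mu^{-3}Z .
\end{equation}
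Outside $\mG$ this follows from (\ref{defect}) and (\ref{error}). On $\mG$, (\ref{markov}) gives $\omega_N\le(2rc_1/c_0)^2$, which is at most $\mu/4$ for small $c_1$. So (\ref{pbound}) and the bound on $J$ apply.

Suppose first that $\ell_N\ge1/2$. By (\ref{defect}), Jensen's inequality on $N$ and (\ref{gam}),
$$
\Lambda\delta_W(\theta)\ge\frac\Lambda2\gamma(2\theta_N)\ge\frac1{12(2\omega_N+1/\Lambda)},\qquad\Lambda\delta_\mB(\theta)\le\frac{r^2}3 .
$$
For small $c_1$ and large $A$ the difference is at least $1$, and (\ref{point}) holds.

Now suppose that $\ell_N<1/2$. It suffices to prove $\sigma\ge cV_\theta$. We have
\begin{equation}\label{half}
\sum_{y\notin N}\omega_ys_yF_yF_y^T\succeq\tfrac12\mathrm{Id}.
\end{equation}
By (\ref{pbound}) the left side is at most $64r^2JJ^T$. Thus $\|J\|$ and $\|J^{-1}\|$ are bounded by constants independent of $c_0$. We take $c_0$ so small that, for all $J$ obeying these bounds, the angle between $Jf$ and $Jf'$ is at most $60^\circ$ whenever $f$ and $f'$ lie within $2c_0$ of the same $e_i$.

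Let $y$ be regular and let $x$ be any letter. Then $\|F_y\|\le C$, so $s_y\ge1-\|F_y\|^2/\Lambda\ge3/4$. If $s_x<1/2$, then $|s_x-s_y|\ge1/4$. Otherwise we use
$$
s_x^2(F_x-F_y)=(s_x^2F_x-s_y^2F_y)+(s_y^2-s_x^2)F_y .
$$
In both cases,
$$
[F_x-F_y]^2\le C\big((s_x-s_y)^2+\|s_x^2F_x-s_y^2F_y\|^2\big).
$$
We recover $f_x$ from $F_x$ by applying $J^{-1}$ and dividing by the sum of the coordinates. At $F_y$ this sum is $\pi_y/p_y\ge c$. So the recovery map has a bounded Lipschitz constant on a ball of fixed radius about $F_y$, and $[f_x-f_y]\le C[F_x-F_y]$. Therefore
\begin{equation}\label{sig}
\sigma\ge c\sum_x\sum_{y\notin N}\Pi_{xy}^2[f_x-f_y]^2 .
\end{equation}

Call $x$ \emph{far} if $t_x>2c_0\mu$, and \emph{near} otherwise. If $x$ is far, then $[f_x-f_y]\ge c_0\mu$ for every regular $y$; for $y$ in another block this follows from (\ref{eps}). Also $\sum_{y\notin N}\Pi_{xy}^2\ge\ell_x/2\ge\omega_x/4$ by (\ref{half}). So (\ref{sig}) shows that the far letters have $\omega$-mass at most $C\sigma$. Pairs containing a far letter thus contribute at most $C\sigma$ to $V_\theta$.

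If $x\in B$ is near and $y\in B^\circ$, the choice of $c_0$ gives $\Pi_{xy}^2\ge\ell_x\ell_y/4\ge\omega_x\omega_y/16$. For near letters $x,x'\in B$, average the inequality
$$
[f_x-f_{x'}]^2\le2[f_x-f_y]^2+2[f_{x'}-f_y]^2
$$
over $y\in B^\circ$ with weights $\omega_y/\omega_{B^\circ}$. Since $\omega_{B^\circ}\ge3/(8r)$, it follows from (\ref{sig}) that pairs of near letters also contribute at most $C\sigma$ to $V_\theta$. This proves (\ref{point}).

\smallskip\noindent
\emph{Step 4: averaging.}
Take $\theta=\theta^k$. By Lemma \ref{mom}, $\omega_B\to1/r$ and $\varepsilon_\theta\to0$ in probability under all the laws $\E_*$, uniformly in $k,x,y$. Hence $\E_{xy}\one_\mG\to1$ uniformly, and
$$
\E\,[V_\theta\one_\mG]=\sum_B\sum_{\substack{x,y\in B\\ x\ne y}}[f_x-f_y]^2\,\E[\omega_x\omega_y]\,\E_{xy}\one_\mG\ge V/2 .
$$
By (\ref{gam}), $\lambda\beta(\lambda)\to1/3$ and $\lambda^2\gamma'(\lambda)\to-1/6$ as $\lambda\to\infty$, and $Z\le C\mu^{-2}$. So under $\E_x$ the variable $\mu^{-3}Z$ tends to $0$ in probability and has a bounded second moment, uniformly in $k$ and $x$. It follows that
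$$
\E\,[\varepsilon_\theta^2\,\mu^{-3}Z]=\sum_x\pi_xt_x^2\,\E_x[\mu^{-3}Z]=o(\varepsilon^2).
$$
By (\ref{eps}) and (\ref{point}), all sufficiently late members of our sequence satisfy $\E\,\delta_W(\theta^k)>\E\,\delta_\mB(\theta^k)$ for every $k$. Then (\ref{tele}) gives $\phi_m(W_\mB)>\phi_m(W)\ge\phi_m(W_{\mB^*})$, which is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Take $\eta$ from Lemma \ref{rigid}, and let $\mB^*$ be the balanced partition in the hypothesis. Suppose that $W$ is admissible of dimension $r$ and that $\phi_m(W)\ge\phi_m(W_{\mB^*})$ for some $m\ge1$. Put $q=\pi/p_W(\alpha)$ and $W'=\{qw:w\in W\}$, so that $\pi\in W'$. By (\ref{lagr}), multiplication by $q$ preserves coordinate sums on $W$. Hence $\Phi_{W'}-\Phi_W$ is linear and $g_{W'}=g_W$. By (\ref{gibbs}) and (\ref{tele}), $\phi_m(W')\ge\phi_m(W)$. Equality holds only if $\pi\in W$, and then $W'=W$.

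By Lemma \ref{rigid}, $W'$ is a partition model. Lemma \ref{bal} then shows that its partition is balanced and that $\phi_m(W')=\phi_m(W)=\phi_m(W_{\mB^*})$. So $W=W'$. Thus the maximizers of each $\phi_m$, $m\ge1$, are exactly the models of balanced partitions, and Lemma \ref{chain} completes the proof.
\end{proof}

\section{Some comments on related models}\label{comments}

A global maximum on $\mM_r$ is also a global maximum on every submodel that contains it.

\begin{cor}\label{lc}
Under the hypotheses of Theorem \ref{main1} or Theorem \ref{main2}, the block tables of the balanced partitions are exactly the maximum likelihood tables in the admixture model with $r$ topics, and in latent Dirichlet allocation with $r$ topics and a free Dirichlet parameter. For $d=3$, $r=2$, all $n\ge3$ and all $\alpha$, the same holds in the two-class latent class model.
\end{cor}

\begin{proof}
Let $(Y_B)_{B\in\mB}$ be a Dirichlet vector with parameter $(\alpha_B)_{B\in\mB}$. Then
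$$
P_\mB=\E\Big(\sum_BY_B\,\frac{\pi\one_B}{\pi_B}\Big)^{\otimes d},
$$
which proves the first statement. For $\mB=\{S,S^c\}$ and $d=3$, only the first three moments of $Y_S$ enter. By Gaussian quadrature, they are the moments of a law on two points of $(0,1)$. So $P_\mB$ is a mixture of two product distributions.
\end{proof}

In the P\'olya urn a word favours its own repetition and has no affinity with any other word. The corollary says that the best two-topic description of such text nevertheless has topics with disjoint vocabularies, whatever the document length $d\ge2$. Sharply separated topics in a maximum likelihood fit can thus be produced by repetition alone.

We can also pass to infinitely many draws. Write $\mathrm{KL}(Y\|W)$ for the infimum of $\sum_yY_y\ln(Y_y/p_y)$ over the probability vectors $p\in W$.

\begin{cor}\label{dir}
Let $\alpha$ and $r$ satisfy the hypotheses of Theorem \ref{main1} or Theorem \ref{main2}, and let $Y$ be a Dirichlet vector with parameter $\alpha$. Among all linear subspaces $W\subseteq\R^n$ of dimension $r$, the models of balanced partitions minimize $\E\,\mathrm{KL}(Y\|W)$.
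\end{cor}

\begin{proof}
The divergence is infinite unless $W$ is admissible. For admissible $W$, the function $\omega\mapsto\max_p\sum_y\omega_y\ln p_y$ is bounded and continuous on the open simplex. Since $\theta^m/\Lambda_m$ converges to a vector with the law of $Y$,
$$
\phi_m(W)\longrightarrow\E\sum_yY_y\ln Y_y-\E\,\mathrm{KL}(Y\|W).
$$
The proofs of the theorems show that balanced partitions maximize every $\phi_m$.
\end{proof}

Corollary \ref{dir} concerns linear models, so it does not decide the conjecture of \cite{MR} on exponential families.

Two questions remain. First, for $d\ge4$ a two-block table is not a mixture of two product distributions. Indeed its four-way marginal, written as an $n^2\times n^2$ matrix, has rank three, because $Y_S^2$, $Y_S(1-Y_S)$ and $(1-Y_S)^2$ are linearly independent. We have not determined the two-class optimum in this range. Second, we expect that for equal weights the size restrictions in Theorem \ref{main2} can be removed. The smallest case not fully covered by our theorems is $n=5$, $r=3$.

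\begin{cnj}
Let $d\ge3$, $2\le r<n$ and $\alpha_1=\dots=\alpha_n>0$. Then the global maxima of $\mL$ on $\mM_r$ are the block tables with $r$ blocks whose sizes differ by at most one.
\end{cnj}

\end{document}
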